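\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\yd}{y^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xs}{x_{\alpha_*}^\delta}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{xmpl}{Example}

\title[H\"older rates from sparsity alone]{Tikhonov regularization with $\ell^0$-term for the Calder\'on problem and other severely ill-posed problems: H\"older rates from sparsity alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a bound $k$ on the number of nonzero wavelet coefficients, without information on their positions or scales, turns severely ill-posed problems into mildly ill-posed ones. For the nonlinear Calder\'on problem in dimension $d\ge3$ we prove H\"older stability for bounded potentials, and for $W^{2,\infty}$ conductivities, whose difference is $k$-sparse. Finitely many measurements on an arbitrary boundary patch suffice. Their number, the exponent and the constant do not depend on the resolution. For a wide class of linear problems the same holds with an exponent that does not depend on the operator, and whose optimal order for spline wavelets is $1/k$. Consequently, Tikhonov regularization with an $\ell^0$-term and a convex penalty converges at a H\"older rate, uniformly over all supports. For linear problems with analytic kernel, in contrast, every $\ell^p$-penalty with $p>0$ has at best a logarithmic uniform rate, even if the solution is a single wavelet.
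\end{abstract}

\maketitle

\section{Introduction}\label{se1}

Sparsity is one of the most common kinds of a priori information in variational regularization. For a fixed sparse solution, linear convergence rates are known for the $\ell^1$-penalty \cite{FG18,GHS08}, for non-convex $\ell^p$-penalties \cite{Gr10}, and for an $\ell^0$-term stabilized by a convex functional \cite{WLHC19,WLMC13}. The constants in these rates depend on the unknown support. For finitely smoothing operators there is also a theory of optimal uniform rates (cf.~\cite{HM19}). For severely ill-posed problems these results leave two basic questions open. Does sparsity give a uniform improvement over the usual logarithmic rates? And does the expensive $\ell^0$-term achieve anything that an $\ell^p$-penalty does not?

Let $\{\psi_\lambda\}$ be a system of compactly supported wavelets in the cube $K=[0,1]^d$. We write $|\lambda|$ for the level of $\psi_\lambda$, $Lx=\sum_\lambda x_\lambda\psi_\lambda$ for the synthesis operator, $\|x\|_{\ell^0}$ for the number of nonzero components of $x$, and
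\[
\|x\|_{(s)}:=\sup_\lambda 2^{s|\lambda|}|x_\lambda|,\qquad s\in\R .
\]
Let $F:\mathcal D\subset\ell^2\to Y$ be a linear or nonlinear operator with values in a Banach space $(Y,\|\cdot\|)$. We want to recover $\xdag\in\mathcal D$ from data with $\|F(\xdag)-\yd\|\le\delta$. Following Wang, Lu, Hofmann and Cheng \cite{WLHC19}, we use minimizers $\xad\in\mathcal D$ of
\begin{equation}\label{eq:Tik}
\Phi_\alpha^\delta(x):=\frac1q\|F(x)-\yd\|^q+\alpha\,\Omega(x),\qquad 1<q<\infty,
\end{equation}
where, for a convex stabilizing functional $\mathcal R$,
\begin{equation}\label{eq:Omega}
\Omega(x):=\|x\|_{\ell^0}+\mathcal R(x).
\end{equation}

The rates in \cite{WLHC19} require a linear operator whose adjoint has every basis function in its range. For compactly supported wavelets this excludes all operators with analytic kernel. The closing discussion of \cite{WLHC19} considers the conditional stability approach of Cheng and Yamamoto \cite{CY00} as an alternative. The obstacle named there is that \eqref{eq:Omega} controls only the number of nonzero components, whereas a stability estimate seems to require their positions.

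Our goal is to show that the number is enough. We prove estimates of the form
\begin{equation}\label{eq:main}
\|x-x'\|_{(-N)}\le C\,\|F(x)-F(x')\|\qquad\text{whenever}\quad\|x-x'\|_{\ell^0}\le k,
\end{equation}
with $N$ and $C$ independent of the support of $x-x'$. Thus, on sparse vectors, inversion loses only finitely many derivatives. The main result, Theorem~\ref{thm:cal}, gives \eqref{eq:main} for the nonlinear Calder\'on problem with finitely many local measurements. Theorem~\ref{thm:lin} gives it for linear problems such as backward heat conduction, band-limited extrapolation and limited angle tomography, with one $N$ for all operators. If $\mathcal R$ controls $\|\cdot\|_{(s)}$ for some $s>0$, we obtain
\[
\|\xad-\xdag\|_{\ell^1}\le C\,\delta^{s/(s+N)}
\]
uniformly over all $k$-sparse $\xdag$ in a sublevel set of $\mathcal R$ (Theorem~\ref{thm:rate}). For linear problems with analytic kernel, no $\ell^p$-penalty with $p>0$ and no elastic net attains any such rate (Theorem~\ref{thm:lp}).

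Under smoothness bounds of finite order the Calder\'on problem is logarithmically stable \cite{Al88} and no better \cite{Ma01}. Lipschitz stability holds on a known partition \cite{AV05}, with a constant that grows exponentially in a power of the number of cells \cite{Ro06}. It also holds on known finite-dimensional spaces with finitely many measurements \cite{AS19,AS22}, and these two papers raise the question of exploiting sparsity. Unknown positions have been treated for small inclusions \cite{FV89}, polyhedra \cite{ABFV22} and manifolds of parameters \cite{AAS23}, under separation or non-degeneracy conditions. C\^arstea \cite{Ca26} derives H\"older stability from uniqueness on compact subsets of finite-dimensional analytic families. Liimatainen, Salo and Trad \cite{LST26} restrict, as we do, only the difference of two bounded potentials, which they take to be band-limited or analytic. In our setting the wavelets may be merely bounded, and they may overlap, cluster and shrink at unrelated speeds. On the linear side, the closest results concern super-resolution of point sources \cite{BGY21,Do92}, where the noise amplification is a power of the resolution determined by the number of sources.

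Section~\ref{se2} contains the basic assumptions and the linear stability estimate. Section~\ref{se3} treats the Calder\'on problem. In Section~\ref{se4} we derive the convergence rates and the lower bound for $\ell^p$-penalties. Section~\ref{se5} determines the order of the exponent for spline wavelets, and Section~\ref{se6} discusses the limits of the results.

\section{A conditional stability approach}\label{se2}

Functions are real-valued unless stated otherwise, $H^s$ stands for $H^s(\R^d)$, and $c,C$ are positive constants that may change from line to line.

\begin{assumption}\label{ass:basic}
\begin{itemize}\item[]
\item[(a)] $\Psi$ is a finite set of bounded, compactly supported functions on $\R^d$, and $\mathcal I$ is an infinite set of triples $\lambda=(\psi,j,l)\in\Psi\times\mathbb N_0\times\mathbb Z^d$, with $|\lambda|:=j$. The functions $\psi_\lambda(t):=2^{jd/2}\psi(2^jt-l)$, $\lambda\in\mathcal I$, are supported in $K$, and $c\|x\|_{\ell^2}\le\|Lx\|_{L^2}\le C\|x\|_{\ell^2}$ on $\ell^2=\ell^2(\mathcal I)$.
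\item[(b)] $\mathcal R:\ell^2\to[0,\infty]$ is convex and lower semi-continuous. For some $s>0$ its sublevel sets are bounded with respect to $\|\cdot\|_{(s)}$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. Item (a) covers Haar, Daubechies and compactly supported spline wavelets. The model for (b) is
\begin{equation}\label{eq:Rs}
\mathcal R(x)=\frac\eta2\sum_\lambda 2^{2s|\lambda|}x_\lambda^2,\qquad\eta>0 .
\end{equation}
In the linear case $F=A:=\widetilde AL$ with a bounded operator $\widetilde A:L^2(K)\to Y$. We replace the range conditions of \cite{WLHC19} by a condition that does not involve the basis.

\begin{assumption}\label{ass:lin}
There is a set $\mathcal F\subset C^\infty(\R^d)$ such that $f|_K\in{\rm Range}(\widetilde A^*)$ for all $f\in\mathcal F$, and no nonzero distribution supported in $K$ annihilates $\mathcal F$.
\end{assumption}

\begin{xmpl}
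Let $\widetilde Ah=\kappa*h\in L^2(\R^d)$, where $\widehat\kappa$ is bounded and not almost everywhere zero. Take $\mathcal F=\{\kappa(-\,\cdot)*\phi:\phi\in C_c^\infty\}$. If a compactly supported distribution annihilates $\mathcal F$, its Fourier transform is analytic and vanishes on a set of positive measure, so it is zero. This covers backward heat conduction and band-limited extrapolation. For the limited angle Radon transform the same argument applies to backprojections of test functions, by the Fourier slice theorem. For the Hausdorff moment problem one takes the monomials.
\end{xmpl}

The first lemma reverses a Sobolev embedding on sparse vectors. Controlling all moments by finitely many through Hilbert's basis theorem is an idea known from the theory of Bautin ideals (cf.~\cite{FY97}). We combine it with a theorem of Malgrange \cite[Chapter~VI]{Mal66}: an ideal of $C^\infty(\R^n)$ generated by finitely many real analytic functions is closed.

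\begin{lemma}\label{lem:rev}
For every $k$ there are an integer $N\ge1$ and a constant $C$, depending only on $k$ and $\Psi$, such that $\|Lx\|_{H^{1-N}}\le C\|Lx\|_{H^{-N}}$ whenever $\|x\|_{\ell^0}\le k$.
\end{lemma}

\begin{proof}
Fix one of the finitely many choices of $\psi_1,\dots,\psi_k\in\Psi$. For $\theta=(c_i,r_i,t_i)_{i\le k}\in\R^{k(d+2)}$ put
\[
(Tf)(\theta):=\sum_{i=1}^kc_i\int\psi_i(z)f(t_i+r_iz)\,dz .
\]
The operator $T:C^\infty(\R^d)\to C^\infty(\R^{k(d+2)})$ is continuous and maps polynomials to polynomials. If $h=Lx$ is built from these generators, then $\int hf=(Tf)(\theta)$ for some $\theta$ and all $f$. After multiplying $x$ by a scalar, $\theta$ lies in a fixed compact set $\Theta$.

By Hilbert's basis theorem, the polynomial ideal generated by all $T(t^\beta)$ is generated by those with $|\beta|\le D$, for some $D$. Let $\mathcal J$ be the ideal that they generate in $C^\infty$. It is closed and polynomials are dense, so $T$ maps into $\mathcal J$. The map $(g_\beta)\mapsto\sum_{|\beta|\le D}g_\beta T(t^\beta)$ onto the Fr\'echet space $\mathcal J$ is open. Hence, for all $f$ in a neighbourhood of zero, $Tf$ has such a representation with $|g_\beta|<1$ on $\Theta$. By homogeneity there are $n$ and a ball $B$ such that
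\begin{equation}\label{eq:mom}
\Big|\int hf\Big|\le C\,\|f\|_{C^n(B)}\sum_{|\beta|\le D}\Big|\int h(t)\,t^\beta\,dt\Big| .
\end{equation}
For $N:=n+d+1$ we have $\|f\|_{C^n(B)}\le C\|f\|_{H^{N-1}}$. The moments are bounded by $C\|h\|_{H^{-N}}$ because $\supp h\subset K$. This proves the lemma.
\end{proof}

The next proof and that of Theorem~\ref{thm:cal} consider sequences $x^{(n)}\neq0$ with $\|x^{(n)}\|_{\ell^0}\le k$. We pass to subsequences without renumbering and often omit the index $n$. After decreasing $k$, we may assume that $x^{(n)}$ has nonzero values $\xi_1,\dots,\xi_k$ at indices $\lambda_1,\dots,\lambda_k$ whose generators do not depend on $n$. Put $r_i:=2^{-|\lambda_i|}$ and choose $t_i\in\supp\psi_{\lambda_i}$, so that $\supp\psi_{\lambda_i}\subset B(t_i,Cr_i)$.

Suppose that one index has been selected and labelled $1$, and put $r:=r_1$. We may assume that all ratios $r_i/r$ and $|t_i-t_j|/r$ converge in $[0,\infty]$. We call $i$ \emph{coarse} if $r_i/r\to\infty$ and \emph{fine} if $r_i/r\to0$. Any other index is called \emph{far} if $|t_i-t_1|/r\to\infty$, and \emph{near} otherwise. The functions
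\begin{equation}\label{eq:gn}
g_n(z):=\frac{r^{d/2}}{|\xi_1|}\sum_{i\text{ near}}\xi_i\,\psi_{\lambda_i}(t_1+rz)
\end{equation}
are supported in a fixed ball and satisfy $\|g_n\|_{L^2}\ge c$. If $|\xi_i|\le C|\xi_1|$ for all near $i$, then a subsequence converges in $L^2$ to some $g\ne0$, since translations and dilations act continuously on $L^2$.

\begin{lemma}\label{lem:coef}
For all integers $k,N\ge1$ there is $C$ such that $\|x\|_{(-N)}\le C\|Lx\|_{H^{-N}}$ whenever $\|x\|_{\ell^0}\le k$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence with $\|Lx\|_{H^{-N}}=o(\|x\|_{(-N)})$. Select an index that maximizes $|\xi_i|r_i^N$ and normalize $|\xi_1|=1$. Then $|\xi_i|\le(r/r_i)^N$ and $\|Lx\|_{H^{-N}}=o(r^N)$.

Consider the terms of $r^{d/2}(Lx)(t_1+rz)$ along a subsequence. The coarse terms tend to zero in $L^2$, and the sum of the near terms tends to $g\ne0$. The support of every other term escapes to infinity or shrinks to a point. Choose $\phi\in C_c^\infty$ that vanishes near these finitely many points and satisfies $\int g\phi\ne0$. Then
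\[
\Big|\int g\phi\Big|=\lim\Big|\int r^{d/2}(Lx)(t_1+rz)\phi(z)\,dz\Big|\le\limsup Cr^{-N}\|Lx\|_{H^{-N}}=0,
\]
a contradiction.
\end{proof}

\begin{thm}\label{thm:lin}
Let $N=N(k)$ be the integer from Lemma~\ref{lem:rev}. For every operator satisfying Assumption~\ref{ass:lin} there are constants $C,C'$ such that
\[
\|x\|_{(-N)}\le C\,\|Lx\|_{H^{-N}}\le C'\,\|Ax\|\qquad\text{whenever}\quad\|x\|_{\ell^0}\le k .
\]
\end{thm}

\begin{proof}
The first inequality is Lemma~\ref{lem:coef}. The functions $Lx/\|Lx\|_{H^{-N}}$ with $0<\|x\|_{\ell^0}\le k$ are supported in $K$ and, by Lemma~\ref{lem:rev}, bounded in $H^{1-N}$. Their closure $Z$ in $H^{-N}$ is therefore a compact set of nonzero distributions supported in $K$. By Assumption~\ref{ass:lin} and compactness there are $f_1,\dots,f_m\in\mathcal F$ with $\sum_a|\langle u,f_a\rangle|\ge c$ for all $u\in Z$. Writing $f_a|_K=\widetilde A^*\omega_a$, we get $c\|Lx\|_{H^{-N}}\le\sum_a\|\omega_a\|_{Y^*}\|Ax\|$.
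\end{proof}

\begin{remark}
If $\widetilde A$ is also continuous with respect to the $H^{-N}$-norm, then $\|Ax\|$ and $\|Lx\|_{H^{-N}}$ are equivalent on $k$-sparse vectors. Up to constants, all such operators are equally ill-posed there, however fast their singular values decay.
\end{remark}

\section{Conditional stability for the Calder\'on problem}\label{se3}

\begin{assumption}\label{ass:cal}
Let $d\ge3$, let $G\supset K$ be a bounded connected open set with smooth boundary, and let $\Gamma\subset\partial G$ be open and nonempty. The functions $f_1,f_2,\ldots\in C_c^\infty(\Gamma)$ are linearly independent and span a dense subspace of $L^2(\Gamma)$. The set $\mathcal C$ of admissible coefficients is of one of the following two types.
\begin{itemize}
\item[(P)] Potentials: $\mathcal C\subset L^\infty(G)$ is bounded and weak$^*$ closed, and $0$ is not a Dirichlet eigenvalue of $-\Delta+\gamma$ for any $\gamma\in\mathcal C$. An example is $\{0\le\gamma\le M\}$.
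\item[(C)] Conductivities: $\mathcal C=\{\gamma:\gamma\ge1/M,\ \|\gamma\|_{W^{2,\infty}(G)}\le M\}$. In this case we also assume $\Psi\subset W^{2,\infty}(\R^d)$.
\end{itemize}
\end{assumption}

Let $\Lambda_\gamma$ be the Dirichlet-to-Neumann map of $-\Delta+\gamma$ in case (P), and of $\nabla\cdot\gamma\nabla$ in case (C). The data are the matrices
\[
F_m(\gamma):=\big(\langle\Lambda_\gamma f_a,f_b\rangle\big)_{a,b\le m},
\]
measured in the Euclidean norm. In case (P) put $V:=\gamma$, and let $u_a$ be the solution with boundary values $f_a$. In case (C) put $V:=\Delta\sqrt\gamma/\sqrt\gamma$, and let $u_a$ be $\sqrt\gamma$ times the solution with boundary values $f_a$. In both cases $u_a$ is a \emph{$V$-solution}, by which we mean a continuous distributional solution of $\Delta u=Vu$. If $\gamma=\gamma'$ outside $K$, Green's formula gives Alessandrini's identity \cite{Al88}
\begin{equation}\label{eq:aless}
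\langle(\Lambda_\gamma-\Lambda_{\gamma'})f_a,f_b\rangle=\int_K(V-V')\,u_au_b'\,dt .
\end{equation}

Every sequence $\gamma_n$ in $\mathcal C$ has a subsequence with a weak$^*$ limit $\gamma_\infty\in\mathcal C$, in $L^\infty$ or $W^{2,\infty}$ respectively. Along it,
\begin{equation}\label{eq:conv}
V_n\overset{*}{\rightharpoonup}V_\infty\ \text{ in }L^\infty(G),\qquad u_{n,a}\to u_{\infty,a}\ \text{ locally uniformly in }G .
\end{equation}
Indeed, $u_{n,a}$ is bounded in $H^1(G)$, because otherwise normalization would produce a Dirichlet eigenfunction of $-\Delta+V_\infty$ with eigenvalue $0$. Every weak limit solves the limiting problem, and interior elliptic estimates give locally uniform convergence.

The products $u_au_b'$ in \eqref{eq:aless} are not smooth, so Theorem~\ref{thm:lin} does not apply. Instead we magnify around one suitably selected wavelet. The coarse and far wavelets will be negligible, and the fine ones will contribute a matrix of bounded rank, while the near ones have infinite rank. We need four lemmas. The first is the classical Runge property (cf.~\cite{AU04}).

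\begin{lemma}\label{lem:runge}
Let $\gamma\in\mathcal C$, and let $Z\subset G$ be a finite union of disjoint compact convex sets. Every $V$-solution $v$ near $Z$ is a uniform limit on $Z$ of linear combinations of the $u_a$. Moreover, the $u_a$ are linearly independent on $K$.
\end{lemma}

\begin{proof}
Enlarge $Z$ slightly to a neighbourhood $Z'$ of the same kind. Let $g\in L^2(Z')$ be orthogonal to all $u_a$, and let $\phi\in H^2(G)\cap H_0^1(G)$ solve $(-\Delta+V)\phi=g$. By Green's formula the normal derivative of $\phi$ vanishes on $\Gamma$. Unique continuation gives $\phi=0$ on the connected set $G\setminus Z'$, and hence $\int gv=0$. So $v$ can be approximated in $L^2(Z')$, and by interior estimates uniformly on $Z$. The last claim follows from unique continuation and the independence of the $f_a$.
\end{proof}

Let $\HH_D$ be the space of harmonic polynomials of degree at most $D$, with a fixed norm $|\cdot|$, and let $B_\varrho:=B(0,\varrho)$. The second lemma is a substitute for Taylor's formula, in the spirit of Bers \cite{Be55}.

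\begin{lemma}\label{lem:taylor}
Let $D\in\mathbb N_0$ and $M_0>0$. For every sufficiently small $\varrho>0$ there is $C$ with the following property. If $\|W\|_{L^\infty(B_{2\varrho})}\le M_0$, then there are linear maps $S$, from $\HH_D$ to the $W$-solutions in $B_{2\varrho}$, and $J$, from the bounded $W$-solutions in $B_\varrho$ to $\HH_D$, such that $JS$ is the identity and
\begin{align}
&|Sp(z)-p(z)|\le C\|W\|_{L^\infty}|p|\,|z|^{\nu+1}\quad\text{if $p$ is homogeneous of degree $\nu$},\label{eq:S}\\
&|Ju|\le C\sup_{B_\varrho}|u|,\qquad|u(z)-SJu(z)|\le C|z|^{D+1}\sup_{B_\varrho}|u|\quad(z\in B_\varrho).\label{eq:J}
\end{align}
\end{lemma}

\begin{proof}
Let $E$ be the fundamental solution of $\Delta$. Let $E_\nu(z,y)$ be $E(z-y)$ minus its Taylor polynomial of degree $\nu$ at $z=0$, which is harmonic in $z$. Then
\[
|E_\nu(z,y)|\le C\begin{cases}|z|^{\nu+1}|y|^{1-d-\nu},&|y|\ge2|z|,\\ |z-y|^{2-d}+\sum_{i=0}^\nu|z|^i|y|^{2-d-i},&|y|<2|z|.\end{cases}
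\]
For $|f(y)|\le|y|^\nu$, the function $P_\nu f:=\int_{B_{2\varrho}}E_\nu(\cdot,y)f(y)\,dy$ therefore satisfies $\Delta P_\nu f=f$ and $|P_\nu f(z)|\le C(d,\nu)\varrho|z|^{\nu+1}$ in $B_{2\varrho}$. For small $\varrho$ the map $v\mapsto P_\nu(Wv)$ has norm at most $1/2$ with respect to $\sup|v(z)|/|z|^\nu$. For $p$ homogeneous of degree $\nu\le D$ let $Sp$ be the solution of $v=p+P_\nu(Wv)$, and extend $S$ linearly. This gives \eqref{eq:S}.

Now let $u$ be a $W$-solution with $|u(z)|\le|z|^\nu$ in $B_\varrho$. The function $u-P_\nu(Wu1_{B_\varrho})$ is harmonic and bounded by $C|z|^\nu$ there. Hence it equals $p_\nu+O(|z|^{\nu+1})$ with a uniform constant, where $p_\nu$ is harmonic and homogeneous of degree $\nu$, and $|p_\nu|\le C$. Thus $p_\nu$ is the term of order $\nu$ of $u$ at the origin, and $u-Sp_\nu$ is a $W$-solution bounded by $C|z|^{\nu+1}$. Apply this step successively for $\nu=0,\dots,D$ and put $Ju:=\sum_\nu p_\nu$. Then \eqref{eq:J} holds, and \eqref{eq:S} shows that $JSp=p$.
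\end{proof}

The third lemma is the main tool. It produces solutions with prescribed magnified limits at several points. The points may cluster on any number of intermediate scales, and yet the cost is polynomial and only finitely many boundary inputs are used. Fix a compact neighbourhood $K'\subset G$ of $K$. For a sequence satisfying \eqref{eq:conv} put $U_n^m:={\rm span}\{u_{n,1},\dots,u_{n,m}\}$.

\begin{lemma}\label{lem:interp}
Let $r_n\to0$, and let $t_{n,1},\dots,t_{n,l}\in K$ satisfy $|t_{n,i}-t_{n,j}|/r_n\to\infty$ for $i\ne j$. Let $p_1,\dots,p_l$ be harmonic polynomials. Then there are $m$, $C$ and, along a subsequence, $w_n\in U_n^m$ such that for every $i$
\begin{equation}\label{eq:growth}
|w_n(t)|\le C\big(1+|t-t_{n,i}|/r_n\big)^m\qquad(t\in K')
\end{equation}
and $w_n(t_{n,i}+r_nz)\to p_i(z)$ locally uniformly in $z\in\R^d$.
\end{lemma}

\begin{proof}
We use induction on $l$. Let $R_n$ be the minimum of $1$ and all distances $|t_{n,i}-t_{n,j}|$, $i\neq j$. Then $T_n:=R_n/r_n\to\infty$. We may assume that $R_n$ and the points converge. Choose $D$ with $p_i\in\HH_D$ for all $i$. Apply Lemma~\ref{lem:taylor} to the potentials $R_n^2V_n(t_{n,i}+R_n\,\cdot)$, with $\varrho<1/4$ so small that $K+B_{2\varrho}\subset K'$. Denote the resulting maps by $S_{n,i}$ and $J_{n,i}$, and put
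\[
\mathbf J_nw:=\big(J_{n,i}[w(t_{n,i}+R_n\,\cdot)]\big)_{i\le l}\in\HH_D^l .
\]

\emph{Step 1.} Let $\pi\in\HH_D^l$ and $\varepsilon>0$. We claim that for some $m$, along a subsequence, there are $w_n\in U_n^m$ which satisfy \eqref{eq:growth} with $R_n$ in place of $r_n$, and
\begin{equation}\label{eq:approx}
|w_n(t_{n,i}+R_nz)-S_{n,i}\pi_i(z)|\le\varepsilon\qquad(z\in B_\varrho,\ i\le l).
\end{equation}

Suppose first that $R_n\to R>0$. This includes the initial case $l=1$. The functions $(S_{n,i}\pi_i)((t-t_{n,i})/R_n)$ are uniformly bounded $V_n$-solutions. Along a subsequence they converge locally uniformly to $V_\infty$-solutions in disjoint balls of radius $2\varrho R$. By Lemma~\ref{lem:runge}, one finite combination of the $u_{\infty,a}$ approximates all these limits within $\varepsilon/2$ on the concentric closed balls of radius $3\varrho R/2$. By \eqref{eq:conv}, the same combination of the $u_{n,a}$ has the required properties for large $n$.

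Suppose next that $R_n\to0$. We may assume that each $(t_{n,i}-t_{n,j})/R_n$ converges or tends to infinity. Put $i$ and $j$ into the same group in the first case. By the definition of $R_n$ there are fewer than $l$ groups. In each group choose a representative $j$, and let $z_i:=\lim(t_{n,i}-t_{n,j})/R_n$ for its members $i$. These points have mutual distances at least $1$. By Runge's theorem for harmonic functions, there is a harmonic polynomial $\widetilde p_j$ with $|\widetilde p_j(z_i+z)-\pi_i(z)|\le\varepsilon/2$ for $|z|\le2\varrho$ and all members $i$.

Apply the induction hypothesis to the representatives, the scale $R_n$ and the polynomials $\widetilde p_j$. The growth bound then holds around every point, since each is within $O(R_n)$ of a representative. By \eqref{eq:S} we have $S_{n,i}\pi_i\to\pi_i$ uniformly, so \eqref{eq:approx} holds for large $n$. This proves the claim.

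\emph{Step 2.} By \eqref{eq:J} and $J_{n,i}S_{n,i}\pi_i=\pi_i$, estimate \eqref{eq:approx} implies $|\mathbf J_nw_n-\pi|\le C\varepsilon$, with $C$ independent of $\varepsilon$. Apply this to a basis of $\HH_D^l$ with a small fixed $\varepsilon$, and invert the resulting matrix, which is close to the identity. We obtain a right inverse of $\mathbf J_n$ with values in $U_n^m$, for one $m$, that sends $\pi$ to a function bounded on $K'$ by $C|\pi|(1+|t-t_{n,i}|/R_n)^m$ for every $i$.

Let now $w_n$ be the image of $\pi=(p_i(T_n\,\cdot))_{i\le l}$, for which $|\pi|\le CT_n^D$. For $|z|<\varrho T_n$, the estimates \eqref{eq:S} and \eqref{eq:J} at the point $z/T_n$ give
\[
|w_n(t_{n,i}+r_nz)-p_i(z)|\le C\sum_{\nu=0}^DT_n^\nu\Big(\frac{|z|}{T_n}\Big)^{\nu+1}\le\frac C{T_n}(1+|z|)^{D+1}.
\]
For $|z|\ge\varrho T_n$ with $t_{n,i}+r_nz\in K'$ we have
\[
|w_n(t_{n,i}+r_nz)|\le CT_n^D(1+|z|/T_n)^m\le C(1+|z|)^{D+m}.
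\]
The lemma follows with $m+D+1$ in place of $m$.
\end{proof}

The last lemma is a relative of the finite rank theorems for Toeplitz operators \cite{AR09,Lu08}. It uses the following estimate of Sylvester and Uhlmann \cite{SU87} (see also \cite{Ha96}). Let $B$ be a ball and $W\in L^\infty(B)$. If $\zeta\in\mathbb C^d$, $\zeta\cdot\zeta=0$ and $|\zeta|$ is large, then $(\Delta+2\zeta\cdot\nabla-W)\phi=f$ has a solution with $\|\phi\|_{L^2(B)}\le C|\zeta|^{-1}\|f\|_{L^2(B)}$.

\begin{lemma}\label{lem:rank}
Let $W,W',H\in L^\infty(B)$, where $H\ne0$ has compact support in $B$. For every $Q\in\mathbb N$ there are $W$-solutions $v_1,\dots,v_Q$ and $W'$-solutions $v_1',\dots,v_Q'$ in $B$ such that the matrix $(\int Hv_av_b')_{a,b\le Q}$ is invertible.
\end{lemma}

\begin{proof}
Choose a unit vector $\omega$ such that $\widehat H$ does not vanish identically on $\R\omega$. The integrals of $H$ over the hyperplanes orthogonal to $\omega$ then define a nonzero, compactly supported function $H_\omega\in L^1(\R)$. Since $d\ge3$, there are arbitrarily large $\zeta$ with $\zeta\cdot\zeta=\zeta\cdot\omega=0$. For $a,b\in\mathbb N_0$ the quoted estimate yields complex solutions
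\[
e^{\zeta\cdot z}\big((\omega\cdot z)^a+\phi_a\big)\quad\text{and}\quad e^{-\zeta\cdot z}\big((\omega\cdot z)^b+\phi_b'\big)
\]
for $W$ and $W'$ respectively, with $\phi_a,\phi_b'\to0$ in $L^2(B)$ as $|\zeta|\to\infty$.

If the form $\int Hvv'$ had finite rank on real solutions, it would have the same rank on complex ones. Letting $|\zeta|\to\infty$ in its minors, we see that the infinite matrix $(\int H_\omega(y)y^{a+b}dy)_{a,b\ge0}$ would have finite rank. A linear relation between its rows gives a polynomial $P\ne0$ such that all moments of $PH_\omega$ vanish. Then $H_\omega=0$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:cal}
Let Assumption~\ref{ass:cal} hold. For every $k$ there are integers $N=N(k)$, $m=m(k)$ and a constant $C$ such that all $\gamma,\gamma'\in\mathcal C$ with $\gamma-\gamma'=Lx$ and $\|x\|_{\ell^0}\le k$ satisfy
\begin{equation}\label{eq:cal}
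\|x\|_{(-N)}\le C\,\|F_m(\gamma)-F_m(\gamma')\| .
\end{equation}
In particular, if the $\psi_\lambda$ are orthonormal, then
\begin{equation}\label{eq:holder}
\|\gamma-\gamma'\|_{L^2(G)}\le C\,\|F_m(\gamma)-F_m(\gamma')\|^{d/(d+2N)} .
\end{equation}
\end{thm}

\begin{proof}
If \eqref{eq:cal} fails for all $N,m,C$, there are $\gamma_n,\gamma_n'\in\mathcal C$ with $\gamma_n-\gamma_n'=Lx^{(n)}\neq0$, $\|x^{(n)}\|_{\ell^0}\le k$ and
\[
\delta_n:=\|F_n(\gamma_n)-F_n(\gamma_n')\|\le\frac1n\max_i|\xi_i|r_i^n .
\]
Here we use the notation introduced before Lemma~\ref{lem:coef}. We may assume that both sequences satisfy \eqref{eq:conv}.

\emph{Step 1: Selection of a wavelet.} By a diagonal argument we may assume that, for each $N\in\mathbb N$, the maximum of $|\xi_i|r_i^N$ is attained at one index $i(N)$ for all large $n$. Some index equals $i(N)$ for all $N$ in an infinite set $\mathcal N$. Select this index and label it $1$. For each $N\in\mathcal N$ and all large $n$ we then have
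\begin{equation}\label{eq:dom}
|\xi_i|\le|\xi_1|\,(r/r_i)^N\quad(i\le k),\qquad\delta_n\le|\xi_1|\,r^N/n .
\end{equation}
For the fine indices we shall use $N_0:=\min\mathcal N$. For the coarse indices and for $\delta_n$ we shall use a much larger element of $\mathcal N$, chosen last. We may assume that either $r\to0$, or $\lambda_1$ and $t_1$ do not depend on $n$.

\emph{Step 2: Magnification.} We write $V_n-V_n'=\sum_ih_i$. In case (P) put $h_i:=\xi_i\psi_{\lambda_i}$ and $e:=0$. In case (C) put $e:=2$ and
\[
h_i:=\frac{\xi_i}{2\beta}\nabla\cdot\big(\beta\nabla(\mu\psi_{\lambda_i})\big),\qquad\beta:=\sqrt{\gamma_n\gamma_n'},\qquad\mu:=\int_0^1\frac{d\theta}{\theta\gamma_n+(1-\theta)\gamma_n'} .
\]
The decomposition follows from $V=\frac12\Delta\log\gamma+\frac14|\nabla\log\gamma|^2$ and $\log\gamma_n-\log\gamma_n'=\mu Lx^{(n)}$. The functions $\beta$ and $\mu$ are bounded in $W^{2,\infty}$ and bounded away from zero.

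In both cases $\supp h_i\subset B(t_i,Cr_i)\cap K$ and $|h_i|\le C|\xi_i|r_i^{-d/2-e}$. With $\kappa_n:=|\xi_1|r^{d/2-e}$, estimate \eqref{eq:dom} gives, for $N\in\mathcal N$ and large $n$,
\begin{equation}\label{eq:L1}
\|h_i\|_{L^1}\le C\kappa_n\,(r/r_i)^{N+e-d/2}.
\end{equation}
The functions
\[
H_n(z):=\frac{r^d}{\kappa_n}\sum_{i\text{ near}}h_i(t_1+rz)
\]
are uniformly bounded and supported in a fixed ball. Along a subsequence they have a weak$^*$ limit $H$, and we claim that $H\ne0$. In case (P) we have $H_n=g_n$ with $g_n$ from \eqref{eq:gn}, and the claim is clear. In case (C) let $\widetilde\beta,\widetilde\mu$ denote $\beta,\mu$ evaluated at $t_1+rz$. Poincar\'e's inequality gives
\[
-\int H_n\,\widetilde\beta\widetilde\mu g_n=\frac12\int\widetilde\beta\,|\nabla(\widetilde\mu g_n)|^2\ge c .
\]
The functions $\widetilde\beta\widetilde\mu g_n$ are precompact in $L^1$ by the Arzel\`a--Ascoli theorem. Hence $H\ne0$.

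\emph{Step 3: Test solutions.} Put $D:=N_0+1$ and $Q:=k\dim\HH_D+1$. We construct, for some $m$ and along a subsequence, functions $w_1,\dots,w_Q\in U_n^m$, and functions $w_1',\dots,w_Q'$ in the corresponding space for $\gamma_n'$, with the following properties.
\begin{itemize}
\item[(i)] Each of them is bounded on $K'$ by $C(1+|t-t_i|/r)^m$, for every $i\le k$.
\item[(ii)] Each of them tends to zero uniformly on $\supp h_i$, for every far $i$.
\item[(iii)] The matrices $\big(\int H_n(z)\,(w_aw_b')(t_1+rz)\,dz\big)_{a,b\le Q}$ converge to an invertible matrix.
\end{itemize}

If $\lambda_1$ and $t_1$ are fixed, there are no far indices. Apply Lemma~\ref{lem:rank} in a large ball to $H$ and the potentials $r^2V_\infty(t_1+r\,\cdot)$ and $r^2V_\infty'(t_1+r\,\cdot)$, extended by zero. Return to the variable $t$ and approximate the resulting solutions on $K$ by Lemma~\ref{lem:runge}, so closely that the matrix remains invertible. By \eqref{eq:conv}, the same combinations of the $u_{n,a}$ and $u_{n,a}'$ satisfy (i) and (iii).

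If $r\to0$, apply Lemma~\ref{lem:rank} with $W=W'=0$. By approximation we may take $v_a$ and $v_b'$ to be harmonic polynomials. Group the points $t_1,\dots,t_k$ according to whether $|t_i-t_j|/r$ stays bounded, and choose representatives that include $t_1$. Apply Lemma~\ref{lem:interp} to them $2Q$ times, prescribing $v_a$ or $v_b'$ at $t_1$ and zero at the other representatives. Every $t_i$ is within $O(r)$ of its representative, so (i)--(iii) follow.

\emph{Step 4: Comparison of ranks.} Define the $Q\times Q$ matrices
\[
X_i:=\frac1{\kappa_n}\Big(\int h_i\,w_aw_b'\,dt\Big)_{a,b\le Q},
\]
and fix $N\in\mathcal N$ with $N>2m+d/2$.

By (i), the test solutions are $O(r^{-m})$ on $K$. So are their coefficients with respect to $u_{n,1},\dots,u_{n,m}$ and $u_{n,1}',\dots,u_{n,m}'$, by \eqref{eq:conv} and the independence statement in Lemma~\ref{lem:runge}. Now \eqref{eq:aless} and \eqref{eq:dom} give
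\[
\Big\|\sum_{i\le k}X_i\Big\|\le C\kappa_n^{-1}r^{-2m}\delta_n\to0 .
\]
For coarse $i$, (i) and \eqref{eq:L1} give $\|X_i\|\le C(r/r_i)^{N+e-d/2-2m}\to0$. For far $i$, (ii) and \eqref{eq:L1} give $X_i\to0$.

Let $i$ be fine. Apply Lemma~\ref{lem:taylor} with degree $D$ to the potential $r^2V_n(t_i+r\,\cdot)$ and the solutions $w_a(t_i+r\,\cdot)$, which are uniformly bounded on $B_\varrho$ by (i). We obtain $\pi_a\in\HH_D$ with
\[
w_a(t)=(S\pi_a)\big((t-t_i)/r\big)+O\big((r_i/r)^{N_0+2}\big)\qquad\text{on }\supp h_i .
\]
The first term depends linearly on $\pi_a$, so it contributes to $X_i$ a matrix of rank at most $\dim\HH_D$. The functions $w_b'$ are uniformly bounded on $\supp h_i$. Hence, by \eqref{eq:L1} with $N_0$, the second term contributes $O((r_i/r)^{2-e+d/2})$, which tends to zero.

Altogether, $\sum_{i\text{ near}}X_i$ differs by $o(1)$ from a matrix of rank at most $k\dim\HH_D<Q$. By (iii) it converges to an invertible $Q\times Q$ matrix. This contradiction proves \eqref{eq:cal}.

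Finally, for $s>0$ and $\|x\|_{\ell^0}\le k$, an estimate of each component gives
\begin{equation}\label{eq:interpol}
\|x\|_{\ell^1}\le k\,\|x\|_{(s)}^{N/(s+N)}\,\|x\|_{(-N)}^{s/(s+N)} .
\end{equation}
For orthonormal wavelets $|x_\lambda|\le\|\gamma-\gamma'\|_{L^\infty}\|\psi_\lambda\|_{L^1}\le C2^{-|\lambda|d/2}$. So \eqref{eq:holder} follows from \eqref{eq:cal} and \eqref{eq:interpol} with $s=d/2$.
\end{proof}

\begin{remark}
If all levels are at most $j$, then \eqref{eq:cal} is a Lipschitz estimate in $L^2$ with constant $C2^{Nj}$. For fixed $k$ this is polynomial in the number of available wavelets, while the number of measurements does not grow at all.
\end{remark}

\section{Convergence rates results}\label{se4}

We consider two forward operators. The first is $F=A$ on $\mathcal D=\ell^2$, under Assumption~\ref{ass:lin}. The second is $F(x)=F_m(\gamma_0+Lx)$ on $\mathcal D=\{x:\gamma_0+Lx\in\mathcal C\}$, under Assumption~\ref{ass:cal}, with a given background $\gamma_0\in\mathcal C$. For $k\ge1$ and $\rho\ge0$ the solution is assumed to lie in
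\[
\M_{k,\rho}:=\{x\in\mathcal D:\ \|x\|_{\ell^0}\le k,\ \mathcal R(x)\le\rho\}.
\]

\begin{lemma}\label{lem:exist}
The functional \eqref{eq:Tik} with penalty \eqref{eq:Omega} attains its minimum on $\mathcal D$ for every $\alpha>0$ and $\yd\in Y$.
\end{lemma}

\begin{proof}
Each level contains finitely many indices. By Assumption~\ref{ass:basic}(b), the sublevel sets of the lower semi-continuous functional $\Omega$ are therefore compact in $\ell^2$. The set $\mathcal D$ is closed and $F$ is continuous. In the nonlinear case this follows from the weak$^*$ compactness of $\mathcal C$, \eqref{eq:aless} and \eqref{eq:conv}.
\end{proof}

For $\xdag\in\M_{k,\rho}$, minimality gives
\begin{equation}\label{eq:min}
\frac1q\|F(\xad)-\yd\|^q+\alpha\,\Omega(\xad)\le\frac{\delta^q}q+\alpha(k+\rho).
\end{equation}
We use two parameter choices, neither of which requires knowledge of $k$ or $N$. The a priori choice is $\alpha_*=\delta^q$, as in \cite{CY00}. For the sequential discrepancy principle fix $\alpha_0\ge\delta^q$, $0<\nu<1$ and $\tau>1$ with $\nu(\tau^q-1)\ge1$. Then $\alpha_*$ is the largest of the numbers $\nu^j\alpha_0$, $j\ge0$, for which $\|F(\xs)-\yd\|\le\tau\delta$. It exists by \eqref{eq:min}.

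\begin{thm}\label{thm:rate}
Put $k':=\lfloor3k+2\rho\rfloor$. Let $N=N(k')$ be as in Theorem~\ref{thm:lin} or Theorem~\ref{thm:cal}, and let $m\ge m(k')$ in the nonlinear case. For either parameter choice there is $C$ such that, for all $\delta>0$ and all $\xdag\in\M_{k,\rho}$,
\begin{equation}\label{eq:rate}
\|\xs-\xdag\|_{(-N)}\le C\delta,\qquad\|\xs-\xdag\|_{\ell^1}\le C\delta^{s/(s+N)} .
\end{equation}
Suppose in addition that $\alpha_*=\delta^q$, that $\rho<1-1/q$, and that $|\xdag_\lambda|>C2^{N|\lambda|}\delta$ for all $\lambda\in\supp\xdag$. Then
\[
\supp\xs=\supp\xdag\qquad\text{and}\qquad\|\xs-\xdag\|_{\ell^1}\le C\delta\sum_{\lambda\in\supp\xdag}2^{N|\lambda|}.
\]
\end{thm}

\begin{proof}
We first show that $\delta^q/(q\alpha_*)\le k+\rho$. This is clear if $\alpha_*\ge\delta^q$. Otherwise the discrepancy principle has rejected $\alpha_*/\nu$, and \eqref{eq:min} for that parameter gives $(\tau^q-1)\delta^q/q\le\alpha_*(k+\rho)/\nu$, as required.

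Now \eqref{eq:min} yields $\Omega(\xs)\le2(k+\rho)$. Hence $\xs-\xdag$ has at most $k'$ nonzero components and is bounded with respect to $\|\cdot\|_{(s)}$. Moreover $\|F(\xs)-F(\xdag)\|\le C\delta$, by \eqref{eq:min} for the a priori choice and by definition for the other one. Theorem~\ref{thm:lin} or~\ref{thm:cal}, together with \eqref{eq:interpol}, gives \eqref{eq:rate}.

Under the additional hypotheses, the first estimate in \eqref{eq:rate} shows that $\supp\xdag\subset\supp\xs$. Minimality gives $\|\xs\|_{\ell^0}\le\|\xdag\|_{\ell^0}+\rho+1/q<\|\xdag\|_{\ell^0}+1$. So the supports coincide, and the last bound follows by summation.
\end{proof}

We next show that the $\ell^0$-term cannot be replaced by an $\ell^p$-term. We use the convention $\widehat h(\xi)=\int h(t)e^{\mathrm it\cdot\xi}dt$.

\begin{assumption}\label{ass:severe}
\begin{itemize}\item[]
\item[(a)] Some $\psi\in\Psi$ is a tensor product of univariate functions, and $(\psi,j,l)\in\mathcal I$ whenever $j$ is large and $2^{-j}l\in[1/4,3/4]^d$.
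\item[(b)] For some $0<\vartheta<1$ we have $\|\widetilde Ah\|\le C\int|\widehat h(\xi)|e^{-|\xi|^\vartheta}d\xi$ for all $h\in L^2(K)$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:gevrey}
Let $\chi$ be a cut-off function of Gevrey order between $1$ and $1/\vartheta$. If $f$ is holomorphic and bounded by one in a fixed complex neighbourhood of $\supp\chi$, then $|\widehat{\chi f}(\xi)|\le Ce^{-|\xi|^\vartheta}$ (cf.~\cite[Chapter~1]{Rod93}). Hence (b) holds for every $\vartheta<1$ whenever $\|\widetilde Ah\|\le C\sup_f|\int hf|$, with $f$ ranging over functions that are holomorphic and bounded by one in a fixed complex neighbourhood of $K$. This is what we mean by an analytic kernel. Gaussian and band-limited convolutions are examples.
\end{remark}

For $p>0$ and $k\in\mathbb N$ let $\mathcal P(p,k)$ be the class of penalties $\Omega(x)=\sum_\lambda\varphi_{|\lambda|}(|x_\lambda|)$, where the functions $\varphi_j:[0,\infty)\to[0,\infty)$ are nondecreasing, positive on $(0,\infty)$, and satisfy
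\begin{equation}\label{eq:phi}
\varphi_j(\varepsilon y)\le\varepsilon^p\varphi_j(y)\quad(0\le\varepsilon\le1),\qquad\varphi_j(y)\le\varphi_{j+1}(2^{k-1}y).
\end{equation}
The class $\mathcal P(p,1)$ contains $\sum_\lambda w_{|\lambda|}|x_\lambda|^{p'}$ for all $p'\ge p$ and all nondecreasing positive weights. It also contains their positive linear combinations, such as the elastic net. Larger values of $k$ admit geometrically decreasing weights.

\begin{thm}\label{thm:lp}
Let $F=A$ satisfy Assumption~\ref{ass:severe}, and let $p,s>0$ and $k\ge1$. There is $c>0$ such that for every small $\delta>0$ one can find $\xdag$ and $\yd$ with
\[
\|\xdag\|_{\ell^0}=k,\qquad\sum_\lambda2^{s|\lambda|}|\xdag_\lambda|=1,\qquad\|A\xdag-\yd\|\le\delta,
\]
and with the following property. For every $\Omega\in\mathcal P(p,k)$ and every $\alpha>0$, every minimizer of \eqref{eq:Tik} satisfies
\[
\|\xad-\xdag\|_{\ell^\infty}\ge c\,\big(\log(1/\delta)\big)^{-s/\vartheta}.
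\]
\end{thm}

\begin{proof}
Let $t_0$ be the centre of $K$, let $e_1$ be the first coordinate vector of $\R^d$, and let $e^{(j,l)}\in\ell^2$ be the unit vector with index $(\psi,j,2^jt_0+l)$. For large $j$ put
\begin{equation}\label{eq:xdag}
\xdag:=a\sum_{i=0}^{k-1}(-1)^i\binom{k-1}{i}e^{(j,ie_1)},\qquad a:=2^{1-k-sj}.
\end{equation}
We imitate $\xdag$ by a cheaper vector on the level $j-j_0$. Put $\varepsilon:=2^{-j_0}$ and
\[
\mu_\varepsilon(\xi):=\Big(\frac{1-e^{\mathrm i\varepsilon\xi_1}}{\varepsilon}\Big)^{k-1}\frac{\widehat\psi(\varepsilon\xi)}{\widehat\psi(\xi)} .
\]
As $\psi$ is a tensor product, $\widehat\psi$ is a monomial times an entire function that does not vanish at $0$. So $\mu_\varepsilon$ is holomorphic and bounded in a fixed complex neighbourhood of $0$, uniformly in $\varepsilon\le1$. Choose an even Gevrey cut-off $\chi$ with small support that equals $1$ for $|\xi|\le\xi_0$, and expand
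\[
\chi(\xi)\mu_\varepsilon(\xi)=\sum_{l\in\mathbb Z^d}c_le^{\mathrm il\cdot\xi}\qquad\text{on }[-\pi,\pi]^d .
\]
The $c_l$ are real. By Remark~\ref{rem:gevrey}, $|c_l|\le Ce^{-|l|^\vartheta}$ uniformly in $\varepsilon$. We can therefore fix $j_0$ such that
\begin{equation}\label{eq:cheap}
\sum_l\big(2\varepsilon^{d/2}|c_l|\big)^p<1 .
\end{equation}
With $R:=2^{j_0-j}$ define
\[
\bar x:=a\,\varepsilon^{k-1+d/2}\sum_{|l|\le1/(4R)}c_l\,e^{(j-j_0,l)}.
\]
For $|\xi|\le\xi_0/R$, the Fourier transform of $L(\xdag-\bar x)$ equals
\[
a\,\varepsilon^{k-1+d/2}R^{d/2}e^{\mathrm it_0\cdot\xi}\,\widehat\psi(R\xi)\sum_{|l|>1/(4R)}c_le^{\mathrm iRl\cdot\xi},
\]
which is $O(\exp(-cR^{-\vartheta}))$. For all other $\xi$ it is uniformly bounded. Assumption~\ref{ass:severe}(b) gives $\|A(\xdag-\bar x)\|\le C\exp(-c2^{j\vartheta})$. Take the least $j$ for which this bound is at most $\delta$, and put $\yd:=A\bar x$. Then $2^j\le C(\log(1/\delta))^{1/\vartheta}$.

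By \eqref{eq:phi} and \eqref{eq:cheap},
\[
\Omega(\bar x)\le\sum_l\varphi_j\big(a\varepsilon^{d/2}|c_l|\big)<\varphi_j(a/2).
\]
Since $\bar x$ fits the data exactly, every minimizer satisfies $\Omega(\xad)\le\Omega(\bar x)$. All its components on level $j$ are therefore smaller than $a/2$ in absolute value, whereas $\xdag$ has a component equal to $a$ on that level. The error is at least $a/2\ge c(\log(1/\delta))^{-s/\vartheta}$.
\end{proof}

\begin{remark}
Suppose that Assumption~\ref{ass:lin} also holds, and use \eqref{eq:Omega} with \eqref{eq:Rs} and $\eta<2(1-1/q)$. For the same $\xdag$ and the same data, Theorem~\ref{thm:rate} gives the exact support and an error $O(\delta(\log(1/\delta))^{N/\vartheta})$. Theorem~\ref{thm:lp} does not conflict with the linear rates in \cite{FG18,Gr10,GHS08}, because those concern a fixed solution.
\end{remark}

\section{The special case of spline wavelets}\label{se5}

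We speak of spline wavelets if every $\psi\in\Psi$ is a finite sum of polynomials multiplied by indicator functions of axis-parallel boxes. The Haar system is the simplest example. Here the loss of derivatives in linear problems can be determined up to a constant factor.

We use Kergin interpolation \cite{Ke80,Mi80}. Given a list of $n$ points in $K$ and $f\in C^n(K)$, there is a polynomial of degree less than $n$ whose derivatives of order less than $\nu$ agree with those of $f$ at every point that is listed $\nu$ times. Its coefficients are bounded by $C(n,d)\|f\|_{C^n(K)}$, independently of the points.

\begin{thm}\label{thm:spline}
For spline wavelets, Theorem~\ref{thm:lin} holds with $N(k)\le C_\Psi k$, where $C_\Psi$ depends only on $\Psi$.

Let moreover Assumptions~\ref{ass:lin} and~\ref{ass:severe} hold, and let $\mathcal R$ be given by \eqref{eq:Rs} with $\eta\le1$. Then the worst-case $\ell^1$-error of $\xs$ on $\M_{k,\eta/2}$ is at most $C\delta^{s/(s+4C_\Psi k)}$ for small $\delta$. The worst-case error of any reconstruction method on this set is at least $c\,\delta^{s/(s+k-1+d/2)}$.
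\end{thm}

\begin{proof}
Let $\nu$ exceed the degrees of all polynomial pieces, and put $P:=(\partial_1\cdots\partial_d)^\nu$. For $h=Lx$ with $\|x\|_{\ell^0}\le k$, the distribution $Ph$ is a combination of derivatives of order less than $d\nu$ of point masses. They sit at no more than $C_1k$ points of $K$, where $C_1$ depends only on $\Psi$. Form a list of $n:=C_1d\nu k$ points that contains each of them at least $d\nu$ times.

For smooth $f$, repeated integration gives a smooth $f_0$ with $Pf_0=f$ and $\|f_0\|_{C^n(K)}\le C\|f\|_{C^n(K)}$. If $\pi$ is the Kergin interpolant of $f_0$, then
\[
\int hf=(-1)^{d\nu}\langle Ph,f_0\rangle=(-1)^{d\nu}\langle Ph,\pi\rangle=\int h\,P\pi .
\]
This proves \eqref{eq:mom} with $D=n$. So Lemma~\ref{lem:rev} holds with $N=n+d+1\le C_\Psi k$. The upper bound follows from Theorem~\ref{thm:rate}, where now $k'\le4k$.

For the lower bound take $\xdag$ from \eqref{eq:xdag}. Both $\xdag$ and $-\xdag$ lie in $\M_{k,\eta/2}$. We have $|\widehat{L\xdag}(\xi)|\le Ca2^{-jd/2}(2^{-j}|\xi|)^{k-1}$, and hence $\|A\xdag\|\le C2^{-j(s+k-1+d/2)}$. Take the least $j$ for which this bound is at most $\delta$. Then $\yd=0$ is admissible for both solutions, and every method errs by at least $a\ge c\,\delta^{s/(s+k-1+d/2)}$ on one of them.
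\end{proof}

\section{Extended discussion}\label{se6}

The two parts of the penalty \eqref{eq:Omega} have separate tasks. The $\ell^0$-term reduces a severely ill-posed problem to one that loses finitely many derivatives. The convex term then regularizes what remains. Some smoothness $s>0$ is needed for the second task: if $A$ is compact, the images of the unit vectors tend to zero, so no method converges uniformly on the $1$-sparse vectors of an $\ell^2$-ball.

For the Calder\'on problem, too, $N(k)$ must tend to infinity. To see this, let $\mathcal C$ be a small ball around $0$ in case (P), and let Assumption~\ref{ass:severe}(a) hold. Consider potentials $V=Lx$, where $x$ is supported on $k$ neighbouring wavelets of scale $r$ and $\|x\|_{\ell^2}=cr^{d/2}$. The pairing $\langle(\Lambda_V-\Lambda_0)f,f'\rangle$ is a bilinear form $b_V$ in the harmonic extensions of $f$ and $f'$. It is bounded in terms of their suprema over a ball of radius $Cr$ that contains $\supp V$. If $k>(\dim\HH_D)^2$, the Borsuk--Ulam theorem gives such a $V$ with $b_V=b_{-V}$ on $\HH_D\times\HH_D$. Taylor's formula then yields $\|F_m(V)-F_m(-V)\|\le Cr^{D+1}$, while $\|x\|_{(-N)}\ge cr^{N+d/2}$. Letting $r\to0$, we find $N(k)\ge D+1-d/2$.

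The proof of Theorem~\ref{thm:cal} gives no explicit upper bounds for $N(k)$ and $m(k)$, and it does not cover $d=2$. Whether $N(k)=O(k)$ holds for the Calder\'on problem, or for linear problems with Daubechies wavelets, is not decided here. The lower bound in Theorem~\ref{thm:lp} is proved for linear operators only. Finally, as in \cite{WLHC19}, the rates concern global minimizers, and we make no claim about the cost of computing them.

\end{document}
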